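# Minimax rates for transformation modes of variation of sampled density functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modes of variation for a sample of densities are often computed after transforming the densities to $L^2$. When each of $n$ densities with bounded derivative is seen through $m$ observations, Petersen and Müller obtained the rate $n^{-1/2}+m^{-1/3}$ for these modes. Under the same smoothness assumption we find the minimax rates for both of their transformations, in the $L^2$ and Wasserstein metrics. For the log quantile density transformation the rates are $n^{-1/2}+h$ and $n^{-1/2}+h^2$, where $h=m^{-1}+(m\log 2n)^{-1/2}$. For the log hazard transformation, with $m$ at least a power of $n$, they are $n^{-1/2}+(nm)^{-1/3}$ and $n^{-1/2}+\sup_{q\ge2}(nm^q)^{-q/(3q-1)}$. Log hazard modes can be estimated at a polynomial rate in $n$ exactly when $m$ is at least of order $\log n$. We also construct a transformation that meets the original continuity conditions and for which $m^{-1/3}$ cannot be improved.

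*Key words:* Bias correction, log hazard, log quantile density, minimax rate, samples of densities, Wasserstein metric.

## 1. Introduction

In many studies each subject contributes a distribution, and the distribution is available only through a sample drawn from it. One then wants to describe the main ways in which the distributions vary. Functional principal component analysis was applied directly to densities in [9]. Petersen and Müller [14] instead map the densities to $L^2$, form modes of variation there, and map back, so that every mode is a density. Their two examples are the log quantile density and log hazard transformations.

Theorem 1 of [14] concerns modes computed from $n$ density estimates, each based on at least $m$ observations. For densities with bounded derivative it gives the rate $n^{-1/2}+m^{-1/3}$, which is parametric once $m\ge n^{3/2}$. The second term is the optimal rate for a single density, and Section 5 of [14] remarks that the bound cannot be improved.

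Sparse sampling has since been studied mainly for other targets. A method for the centered log-ratio transformation appears in [16], and Wasserstein barycenters are treated in [1, 13]. The closest work is that of Bourarach, Heck and Patilea [3], who found the minimax rates for the mean and covariance of the quantile function $Q$. For $C^1$ densities their rate is $n^{-1/2}+m^{-2}+(m\log 2n)^{-1}$. Their estimator relies on expected order statistics being linear in $Q$. The transformations of [14] are nonlinear in both $Q$ and the density, and we know of no minimax result for their modes.

In this paper we determine the minimax rates for both transformations and both metrics. The estimators target population moments directly. They accept a large variance for each subject in exchange for a very small bias, since only the variance is reduced by averaging. In all four cases the term $m^{-1/3}$ is improved by a power of $m$ or more. For log hazard modes in the Wasserstein metric, order $n^{1/8}$ observations per density are necessary and sufficient for the parametric rate. We also show that the remark in [14] is correct for the worst transformation allowed there, so an improvement has to use the structure of the transformation.

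Several tools are borrowed.

- Inversion of the Bernstein–Durrmeyer operator [5] is used in [3, 10], and products of half-sample estimates in [3]. Rates involving $m\log n$ arise for binomial mixtures in [19], and log spacings are classical in entropy estimation [18].
- Taylor expansion around a pilot, with truncated multiscale estimates of the polynomial terms, comes from the estimation of integral functionals [2, 7, 8, 15].
- The lower bounds use moment matching [3, 11] and a functional built on a packing, in the spirit of [12].

Section 2 describes the model and Section 3 the estimators. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 discusses their limits. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Density modeling

We use the density class of [14], with a known constant $M>1$.

**(A1)** $\mathcal F$ is the set of continuously differentiable densities $f$ on $[0,1]$ for which $\|f\|_\infty$, $\|1/f\|_\infty$ and $\|f'\|_\infty$ are at most $M$.

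The unobserved densities $f_1,\dots,f_n$ are i.i.d. from a law $P$ on $\mathcal F$. Given these, the observations $W_{il}$, $1\le l\le m$, are independent, and $W_{il}$ has density $f_i$. If sample sizes differ, the upper bounds apply with $m$ the smallest one. We write $F$ and $Q$ for the distribution and quantile functions of $f$, and $E_f$ for expectation over a sample from $f$.

### 2.2. Metrics and transformations

The $L^2$, uniform and Wasserstein metrics are denoted by $d_2$, $d_\infty$ and $d_W$. The last is the $L^2$ distance between quantile functions. A transformation $\psi$ maps densities to functions on $\mathcal T=[0,T]$, where $0<T\le1$. Put $\Lambda_X(t)=\int_0^te^{X(s)}ds$.

*The log quantile density transformation* has $T=1$ and $\psi_Q(f)=\log Q'$. The density $\psi_Q^{-1}(X)$ has quantile function $\Lambda_X/\Lambda_X(1)$.

*The log hazard transformation* has $T<1$ and $\psi_H(f)=\log\{f/(1-F)\}$. The density $\psi_H^{-1}(X)$ has distribution function $1-e^{-\Lambda_X}$ on $\mathcal T$ and is constant on $(T,1]$.

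By Proposition 2 of [14], both satisfy the following conditions, with $d=d_2$ or $d=d_W$.

**(T0)** For positive continuous densities $f,g$ with $f$ differentiable, $d_2(\psi(f),\psi(g))\le Cd_2(f,g)$, and likewise for $d_\infty$. Here $C$ depends only on uniform bounds for $f,1/f,f',g,1/g$.

**(T1)** For $f\in\mathcal F$, $\psi(f)$ is differentiable, and $\|\psi(f)\|_\infty,\|\psi(f)'\|_\infty\le B=B(M)$.

**(T2)** For differentiable $X$ and continuous $Y$, $d(\psi^{-1}(X),\psi^{-1}(Y))\le C\|X-Y\|_2$. Here $C$ depends only on uniform bounds for $X,X',Y$.

### 2.3. Modes of variation and their risk

Let $X=\psi(f)$ have mean $\nu$ and covariance $H$, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$ and orthonormal eigenfunctions $\rho_k$. The transformation modes of variation are
$$g_k(\cdot,\alpha)=\psi^{-1}(\nu+\alpha\sqrt{\tau_k}\rho_k).$$
Let $\mathcal P$ be the set of laws on $\mathcal F$ with $\min_{k\le K}(\tau_k-\tau_{k+1})\ge\gamma>0$. Fix $\alpha_0>0$. Our loss is that of Theorem 1 in [14], with the sign ambiguity of $\rho_k$ made explicit. The minimax risk is
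$$\mathcal R_d(\psi)=\inf_{\hat g}\sup_{P\in\mathcal P}E\max_{k\le K}\min_{s=\pm1}\sup_{|\alpha|\le\alpha_0}d\big(g_k(\cdot,s\alpha),\hat g_k(\cdot,\alpha)\big).$$

Positive constants $c,C$ may depend on $M,T,\psi,d,\alpha_0$ and on the exponents $r,\eta$ below. In lower bounds they may also depend on $K$. They never depend on $n,m,\gamma$ or $P$.

We write $\mathcal R_d\lesssim\varepsilon$ if $\mathcal R_d\le C\gamma^{-3}\varepsilon$ whenever $\mathcal P$ is nonempty. We write $\mathcal R_d\gtrsim\varepsilon$ if for each $K$ there is $\gamma_0>0$ such that $\mathcal R_d\ge c\varepsilon$ for all $\gamma\le\gamma_0$. The symbol $\asymp$ stands for both.

## 3. Moment approach

### 3.1. From moments to modes

Let $\mu$ be Lebesgue measure on $\mathcal T$ plus a unit mass at $T$, and define
$$\|u\|_-^2=\int\Big(\int_0^tu\Big)^2\mu(dt),\qquad \|v\|_+^2=v(T)^2+\|v'\|_2^2 .$$
Then $\|u\|_-\le2\|u\|_2$. Integration by parts gives $\|u\|_-=\sup\{\langle u,v\rangle:\|v\|_+\le1\}$.

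For $*\in\{2,-\}$ and a kernel $A$, put $\|A\|_{*,-}^2=\int\|\int_0^tA(\cdot,s)ds\|_*^2\,\mu(dt)$. Identifying kernels with integral operators, we have
$$\|u\otimes v\|_{*,-}=\|u\|_*\|v\|_-,\qquad \|Av\|_*\le\|A\|_{*,-}\|v\|_+.\tag{3.1}$$
The Wasserstein metric allows a stronger form of (T2).

**(T2′)** $d(\psi^{-1}(X),\psi^{-1}(Y))\le C\|X-Y\|_-$, where $C$ depends only on bounds for the uniform norms and Lipschitz constants of $X$ and $Y$.

**Proposition 1.** *Both $\psi_Q$ and $\psi_H$ satisfy (T2′) with $d=d_W$.*

Let $\mathcal B$ be the set of functions on $\mathcal T$ with uniform norm and Lipschitz constant at most $B$. Let $\mathcal C$ be the set of pairs $(EZ,E\,Z\otimes Z)$, where $Z$ is a random element of $\mathcal B$. Both sets are convex and compact in the uniform norm.

Suppose each subject supplies an estimate $\hat X$ of $X$ and an estimate $\hat\Xi$ of $X\otimes X$. Average these pairs over subjects. Let $(\hat\nu,\hat\Gamma)$ be the point of $\mathcal C$ nearest to the average in the norm $(\|\cdot\|_*^2+\|\cdot\|_{*,-}^2)^{1/2}$. With $(\hat\tau_k,\hat\rho_k)$ the eigenpairs of $\hat H=\hat\Gamma-\hat\nu\otimes\hat\nu$, set
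$$\hat g_k(\cdot,\alpha)=\psi^{-1}(\hat\nu+\alpha\sqrt{\hat\tau_k}\hat\rho_k).\tag{3.2}$$

**Proposition 2.** *Assume (T1), together with (T2) if $*=2$ and (T2′) if $*=-$. Suppose that for all $f\in\mathcal F$,*
$$\|E_f\hat X-X\|_*+\|E_f\hat\Xi-X\otimes X\|_{*,-}\le\varepsilon,\qquad E_f\big(\|\hat X\|_*^2+\|\hat\Xi\|_{*,-}^2\big)\le n\varepsilon^2 .$$
*Then (3.2) has risk at most $C\gamma^{-3}\varepsilon$ on $\mathcal P$.*

It remains to construct $\hat X$ and $\hat\Xi$. We split each subject's sample into two halves. A superscript $\dagger$ marks a statistic computed from the second half.

### 3.2. The log quantile density transformation

Let $\varphi_l$ be the orthonormal Legendre polynomials on $[0,1]$. Put $b_j(t)=\binom{N-2}{j-1}t^{j-1}(1-t)^{N-1-j}$ for $1\le j<N$. By Theorem III.3 of [5], for $l\le N-2$,
$$(N-1)\sum_{j}\langle b_j,\varphi_l\rangle b_j=\lambda_l\varphi_l,\qquad \lambda_l=\prod_{i=1}^l\frac{N-1-i}{N-1+i}.\tag{3.3}$$
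From the order statistics of a sample of size $N$, define
$$Y_j=\log(W_{(j+1)}-W_{(j)})+\sum_{i=1}^N\frac1i,\qquad \hat X_N=\sum_{l=0}^J\lambda_l^{-1}\sum_{j=1}^{N-1}Y_j\langle b_j,\varphi_l\rangle\varphi_l .$$
Take $N=\lfloor(m-2)/4\rfloor$ and $J=\lfloor\min\{N,\sqrt{N\log2n}\}/20\rfloor$. Using the first $2N+1$ and the first $N$ observations of a half, with the same $J$, set
$$\hat X=2\hat X_{2N+1}-\hat X_N,\qquad\hat\Xi=\hat X\otimes\hat X^\dagger .\tag{3.4}$$
This extrapolation cancels a bias of order $1/m$ that would otherwise dominate in the Wasserstein metric.

### 3.3. Local transformations

The log hazard transformation belongs to the following class, as does $f\mapsto\log f$.

**(L1)** $\psi(f)(t)=\Psi(t,f(t),F(t))$, where $\Psi$ is infinitely differentiable near the compact set
$$\{(t,y,z):t\in\mathcal T,\ 1/M\le y\le M,\ t/M\le z\le1-(1-t)/M\}.$$

Condition (L1) implies (T1). Choose integers $p\ge1$ and $N\ge2$ with $6pN\le m$, and a number $L\ge0$. Put $j_0=\lceil\frac13\log_2N\rceil$ and $L^+=L+\frac14\log_2N$. From each half take a pilot block of size $pN$ and $2p$ further blocks of size $N$.

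The pilot block gives a histogram $\bar f$ on $2^{j_0}$ equal bins and an empirical distribution function $\bar F$. Both are clipped to the ranges in (L1). Block $a$ gives histograms $\hat f_j^{(a)}$ on $2^j$ equal bins and an empirical distribution function $\hat F^{(a)}$. Define
$$\Delta^{(a)}_{j_0}=\hat f^{(a)}_{j_0}-\bar f,\qquad\Delta^{(a)}_j=\hat f^{(a)}_j-\hat f^{(a)}_{j-1}\quad(j>j_0),$$
$$A_q=\sum_{l=0}^{p-q}\frac{\partial_y^q\partial_z^l\Psi(\cdot,\bar f,\bar F)}{q!\,l!}\prod_{a=1}^l(\hat F^{(p+a)}-\bar F)\quad(0\le q\le p).$$
An *index* is a tuple $\mathbf j=(j_1,\dots,j_q)$ of integers $j_a\ge j_0$, of length $1\le q\le p$. Put
$$|\mathbf j|=\sum_aj_a,\qquad u(\mathbf j)=\max_aj_a-|\mathbf j|/q,\qquad Z_{\mathbf j}=A_q\prod_{a=1}^q\Delta^{(a)}_{j_a}.$$
Let $Z$ be the sum of the $Z_{\mathbf j}$ with $|\mathbf j|\le\min\{L+u(\mathbf j),L^+\}$, and set
$$\hat X=A_0+Z,\qquad\hat\Xi=A_0\otimes A_0^\dagger+Z\otimes A_0^\dagger+A_0\otimes Z^\dagger+\sum_{|\mathbf j|+|\mathbf j'|\le L^+}Z_{\mathbf j}\otimes Z^\dagger_{\mathbf j'}.\tag{3.5}$$
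The allowance $u(\mathbf j)$ for unbalanced indices removes logarithmic factors from the rates.

## 4. Theoretical results

Assumption (A1) is in force throughout, and every upper bound is attained by (3.2). The first result places no restriction on the sample sizes.

**Theorem 1.** *Let $h_{n,m}=m^{-1}+(m\log2n)^{-1/2}$. For all $n,m\ge1$,*
$$\mathcal R_{d_2}(\psi_Q)\asymp n^{-1/2}+h_{n,m},\qquad\mathcal R_{d_W}(\psi_Q)\asymp n^{-1/2}+h_{n,m}^2 .$$

Thus, in the Wasserstein metric, log quantile density modes have the same rate as the barycenter in [3], although they involve the logarithm of a derivative of $Q$.

Local transformations behave differently, because additional subjects reduce the effect of sparse sampling polynomially. We first consider the regime $m\ge n^r$ of Proposition 1 in [14].

**Theorem 2.** *Fix $r>0$, let $m\ge n^r$, and assume (L1). Under (T2),*
$$\mathcal R_d(\psi)\lesssim n^{-1/2}+(nm)^{-1/3}.\tag{4.1}$$
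*Under (T2′), with the supremum taken over integers,*
$$\mathcal R_d(\psi)\lesssim n^{-1/2}+\sup_{q\ge2}\,(nm^q)^{-q/(3q-1)}.\tag{4.2}$$
*For $\psi=\psi_H$, (4.1) holds with $\asymp$ when $d=d_2$, and (4.2) holds with $\asymp$ when $d=d_W$.*

The rate (4.1) has the form familiar for means and eigenfunctions of curves observed directly with noise [4, 6]. In (4.2), the $q$th term is the cost of learning the $q$th moment of fluctuations too fine to be seen in any one subject.

The next result covers smaller samples, including bounded $m$.

**Theorem 3.** *Fix $0<\eta<1/3$ and $d\in\{d_2,d_W\}$. For all $n,m\ge1$,*
$$n^{-1/2}+e^{-Cm}\lesssim\mathcal R_d(\psi_H)\lesssim n^{-1/3+\eta}+e^{-cm}.$$
*If $n\to\infty$, $m/\log n\to\infty$ and $m=n^{o(1)}$, then $\mathcal R_d(\psi_H)=n^{-1/3+o(1)}$ for fixed $K$ and fixed $\gamma\le\gamma_0$.*

Finally, the continuity conditions alone permit no improvement on the rate of [14].

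**Theorem 4.** *There is a transformation $\psi_S$ that satisfies (T0)–(T2) for $d\in\{d_2,d_W\}$ and for which, for every fixed $r>0$ and $m\ge n^r$,*
$$\mathcal R_d(\psi_S)\gtrsim n^{-1/2}+m^{-1/3}.$$

## 5. Illustrations

Table 1 compares the rates. In its last four rows, the stated order of $m$ is both necessary and sufficient.

*Table 1. Observations per density needed for the rate $n^{-1/2}$, and the rate when $m\asymp n^{1/8}$.*

| Setting | Order of $m$ | Rate at $m\asymp n^{1/8}$ |
|---|---|---|
| Bound of [14] | $n^{3/2}$ | $n^{-1/24}$ |
| $\psi_Q$, $d_2$ | $n/\log n$ | $n^{-1/16}(\log n)^{-1/2}$ |
| $\psi_Q$, $d_W$ | $n^{1/2}/\log n$ | $n^{-1/8}(\log n)^{-1}$ |
| $\psi_H$, $d_2$ | $n^{1/2}$ | $n^{-3/8}$ |
| $\psi_H$, $d_W$ | $n^{1/8}$ | $n^{-1/2}$ |

For $m\asymp n^r$, the $q$th term of (4.2) is $n^{-q(1+qr)/(3q-1)}$. Terms $q$ and $q+1$ cross at $r=1/(3q^2+q-1)$. The exponent of the rate is therefore $1/2$ for $r\ge1/8$, then $(2+4r)/5$ on $[1/13,1/8]$, then $(3+9r)/8$ on $[1/29,1/13]$, and so on. There are infinitely many transitions, and the exponent tends to $1/3$ as $r\downarrow0$.

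## 6. Discussion

The two transformations share one bound in [14], but their statistical costs differ greatly. When $m$ is a large multiple of $\log n$, log hazard modes can be estimated at nearly the rate $n^{-1/3}$, while log quantile density modes have only logarithmic rates.

Our upper bounds depend on $K$ only through $\gamma$. They therefore give consistency for any sequence $K(n)$ along which $\gamma^{-3}$ times the rate tends to zero. We do not claim that this power of $\gamma$ is optimal.

Some questions remain open. Theorem 3 does not determine the constant in the exponential or the factor $n^{o(1)}$. The lower bounds already hold at $\alpha=0$, so they concern the modes as a whole and not the eigenfunctions separately. The estimators use $M$, and we have not studied efficient computation of the projection onto $\mathcal C$.

## Appendix: Proofs of theoretical results

### A.1. Proofs of propositions

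**Proof of Proposition 1.** Write $e^X-e^Y=(X-Y)w$, where $w=\int_0^1e^{Y+s(X-Y)}ds$ is bounded and Lipschitz. Since $\|wv\|_+\le C\|v\|_+$, duality gives $\|e^X-e^Y\|_-\le C\|X-Y\|_-$. Hence
$$\|\Lambda_X-\Lambda_Y\|_2+|\Lambda_X(T)-\Lambda_Y(T)|\le C\|X-Y\|_-.$$
This proves the claim for $\psi_Q$.

For $\psi_H$ it shows that the two distribution functions $F,G$ satisfy $\|F-G\|_{L^2[0,1]}\le C\|X-Y\|_-$. Their densities are bounded above and below, so $|F^{-1}(G(x))-x|\le C|G(x)-F(x)|$. Squaring and integrating against $dG$ completes the proof. ∎

**Proof of Proposition 2.** Put $A=\hat H-H$ and $\Delta=\|\hat\nu-\nu\|_*+\|A\|_{*,-}$. The true moments lie in $\mathcal C$, and projection onto $\mathcal C$ is nonexpansive. The bias–variance decomposition and (3.1) give $E\Delta\le C\varepsilon$.

Fix $k\le K$ and drop this subscript. Note that $\gamma\le\tau\le B^2$. We have $\sqrt\tau\rho=E[X\langle X-\nu,\rho\rangle]/\sqrt\tau$, and $E|\langle X-\nu,\rho\rangle|\le\sqrt\tau$. Thus $\sqrt\tau\rho\in\mathcal B$, and likewise $\sqrt{\hat\tau}\hat\rho\in\mathcal B$. Also $\nu$ and $\rho$ are differentiable, by dominated convergence.

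Choose the sign of $\rho$ so that $a=\langle\hat\rho,\rho\rangle\ge0$. By (T2) or (T2′), it suffices to prove
$$\|\sqrt{\hat\tau}\hat\rho-\sqrt\tau\rho\|_*\le C\gamma^{-3}\Delta.\tag{A.1}$$
The left side is bounded, so we may assume $\Delta\le c\gamma^3$ with $c$ small.

Let $Av=\lambda v$ with $\|v\|_2=1$ and $\lambda\ne0$. The kernel $A$ is bounded and Lipschitz, so $\|v\|_+\le C/|\lambda|$. By (3.1), $|\lambda|=|\langle Av,v\rangle|\le C\Delta\lambda^{-2}$. Hence $\|A\|_{\rm op}\le C\Delta^{1/3}\le\gamma/2$. Weyl's inequality gives $|\hat\tau-\tau|\le\gamma/2$, and therefore $\|\rho\|_+,\|\hat\rho\|_+\le C\gamma^{-1/2}$.

Put $e=A\hat\rho=(\hat\tau-H)\hat\rho$, so that $\|e\|_*\le C\gamma^{-1/2}\Delta$. Write $H\hat\rho=\tau a\rho+w$ with $w\perp\rho$. Then $(\hat\tau-H)w$ is the projection of $He$ onto $\rho^\perp$. On that subspace $\hat\tau-H$ has an inverse of norm at most $2/\gamma$. Moreover $\|He\|_2\le C\|e\|_-$, since $\|H(t,\cdot)\|_+\le C$. It follows that
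$$z:=\hat\tau\hat\rho-\tau a\rho=e+w\quad\text{satisfies}\quad\|z\|_*\le C\gamma^{-3/2}\Delta .$$
Pairing $z$ with $\hat\rho$ and with $\rho$ gives
$$|\hat\tau-\tau a^2|+a|\hat\tau-\tau|\le C\gamma^{-2}\Delta\le\gamma/4 .$$
Thus $\tau a^2\ge\tau-3\gamma/4\ge\tau/4$, so $a\ge1/2$. Consequently $|\hat\tau-\tau|+\tau(1-a)\le C\gamma^{-2}\Delta$. Now (A.1) follows from
$$\sqrt{\hat\tau}\hat\rho-\sqrt\tau\rho=\hat\tau^{-1/2}\{z+(\tau a-\sqrt{\tau\hat\tau})\rho\}.\qquad∎$$

### A.2. Auxiliary lemmas

A constant estimator has bounded loss. All the upper bounds are therefore trivial for bounded $m$, and in proving them we take $m$ large.

**Lemma 1.** *For the estimator (3.4), uniformly over $f\in\mathcal F$,*
$$\|E_f\hat X-X\|_2\le CJ^{-1},\qquad\|E_f\hat X-X\|_-\le CJ^{-2},\qquad E_f\|\hat X\|_2^2\le C(1+n^{1/32}J/N).$$

*Proof.* Write $W_{(j)}=Q(U_{(j)})$ with uniform order statistics, and put $S_j=U_{(j+1)}-U_{(j)}$. The vector $(U_{(j)},S_j,1-U_{(j+1)})$ is Dirichlet$(j,1,N-j)$. So $S_j$ is Beta$(1,N)$, with $E\log S_j=-\sum_{i\le N}1/i$. It is independent of $U_{(j)}/(1-S_j)$, which has density $(N-1)b_j$. Since $Q'=e^X$,
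$$E_fY_j=(N-1)\langle b_j,\bar X_N\rangle,\qquad\bar X_N(t)=E\log\int_0^1e^{X(t+S(u-t))}du,$$
where $S$ is Beta$(1,N)$. By (3.3), $E_f\hat X_N=\Pi\bar X_N$, where $\Pi$ projects onto polynomials of degree at most $J$.

For $S=s$, the exponent varies by at most $Bs$. The logarithm above therefore equals $G_s(t)+O(s^2)$, where $G_s(t)=\int_0^1X(t+s(u-t))du$. Clearly $\|G_s-X\|_\infty\le Bs$. With $\mathcal X(t)=\int_0^tX$, Taylor expansion gives, for $s\le1/2$,
$$\int_0^tG_s=\int_0^1\frac{\mathcal X(t+s(u-t))-\mathcal X(su)}{1-s}du=\mathcal X(t)+s\,\omega(t)+O(s^2),$$
where $\omega(t)=\mathcal X(t)+(\frac12-t)X(t)-\frac12X(0)$. The final expression also holds for $s>1/2$, by boundedness.

Now $ES=1/(N+1)$ and $ES^2\le2/N^2$. The term in $\omega$ thus cancels in $R=2\bar X_{2N+1}-\bar X_N-X$, and
$$\|R\|_2\le C/N,\qquad\|R\|_-\le C/N^2 .$$

Legendre's equation and Bessel's inequality give $\sum_ll(l+1)\langle v,\varphi_l\rangle^2\le\int t(1-t)v'(t)^2dt$. Hence $\|v-\Pi v\|_2\le J^{-1}\|v'\|_2$. By duality, $\|u-\Pi u\|_-\le J^{-1}\|u-\Pi u\|_2$ for every $u\in L^2$. Both bias bounds follow from
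$$E_f\hat X-X=R-(X-\Pi X)-(R-\Pi R).$$

For the variance, fix $l$ and put $w_j=\langle b_j,\varphi_l\rangle$. Then $\sum|w_j|\le1$, and $\sum w_j^2=\lambda_l/(N-1)$ by (3.3). Represent $S_j=\mathcal E_j/\sum_{i=0}^N\mathcal E_i$ with independent standard exponentials. Up to a constant,
$$Y_j=\log\mathcal E_j-\log\sum_i\mathcal E_i+X(t_j),\qquad t_j\in[U_{(j)},U_{(j+1)}].$$
The first terms are independent over $j$ and have bounded variance. Each of the other two has variance $O(1/N)$. Hence $\operatorname{Var}_f(\sum w_jY_j)\le C/N$.

Finally, $(1-x)/(1+x)\ge e^{-3x}$ on $[0,1/2]$. For $l\le J$ this gives $\lambda_l^{-2}\le e^{12J^2/N}\le(2n)^{1/32}$. Sum over $l$, and argue in the same way for sample size $2N+1$. ∎

**Lemma 2.** *Assume (L1). There is a constant $C_p\ge1$ such that $|A_q|\le C_p$ and, for $f\in\mathcal F$ and every index $\mathbf j$ of length $q$:*

(a) $\|E_fZ_{\mathbf j}\|_\infty\le C_p2^{-|\mathbf j|}$ *and* $\|X-E_fA_0-\sum_{\text{all }\mathbf j}E_fZ_{\mathbf j}\|_\infty\le C_pN^{-p/3}$;

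(b) $E_f\|Z_{\mathbf j}\|_2^2\le C_p2^{|\mathbf j|}N^{-q}$;

(c) $E_f\|Z_{\mathbf j}\|_-^2\le C_p\{N^{-1/2}+2^{|\mathbf j|(1-1/q)-u(\mathbf j)}N^{-q}\}$.

*For $\psi_H$ one may take $C_p=C^p$.*

*Proof.* The bound on $A_q$ is immediate. By Bernstein's inequality, a binomial proportion with $pN$ trials and mean $\pi$ deviates from $\pi$ by at most $C(\sqrt{\pi/N}+1/N)$ in $L^{2p}$. Clipping reduces errors, and the histogram bias is at most $M2^{-j_0}$. Thus, uniformly in $t$ and $p$,
$$\|\bar f(t)-f(t)\|_{L^{2p}}+\|\bar F(t)-F(t)\|_{L^{2p}}\le CN^{-1/3}\le 2C\,2^{-j_0}.\tag{A.2}$$

Given the pilot, the factors of $Z_{\mathbf j}$ are independent. Let $\bar\Delta_j$ be the conditional mean of $\Delta_j^{(a)}$. Then $\sum_j\bar\Delta_j=f-\bar f$ and $|\bar\Delta_j|\le C2^{-j}$ for $j>j_0$. For $j=j_0$ the same bound holds in $L^{2p}$, by (A.2). This proves the first part of (a).

The conditional means of $A_0$ and of all the $Z_{\mathbf j}$ add up to the Taylor polynomial of degree $p$ of $\Psi(t,\cdot,\cdot)$ about $(\bar f,\bar F)$, evaluated at $(f,F)$. Bounding the remainder by (A.2) completes (a).

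The conditional variance of $\Delta_j^{(a)}(t)$ is at most $C2^j/N$. Also $4^{-j}\le2^j/N$ for $j\ge j_0$. With the bounds on $\bar\Delta_j$, this gives (b).

For (c), suppose by symmetry that $j_1$ is the largest entry. If $j_1=j_0$ or $4^{j_1}<N$, then every $2^{j_a}$ is at most $2N^{1/2}$, and (b) suffices.

Otherwise, condition on everything except block 1 and put $w=1_{[0,t]}A_q\prod_{a\ge2}\Delta_{j_a}^{(a)}$. Then $\int_0^tZ_{\mathbf j}=\langle w,\Delta_{j_1}^{(1)}\rangle$. This is the sample mean, over block 1, of the orthogonal projection of $w$ onto one Haar level. Its conditional second moment is at most
$$(\|\bar\Delta_{j_1}\|_2^2+M/N)\|w\|_2^2\le C\|w\|_2^2/N.$$
As in (b), $E_f\|w\|_2^2\le C_p2^{|\mathbf j|-j_1}N^{1-q}$. Since $|\mathbf j|-j_1=|\mathbf j|(1-1/q)-u(\mathbf j)$, (c) follows.

For $\Psi=\log y-\log(1-z)$, the Taylor coefficients of order at most $p+1$ are bounded by $C^p$. Every other step costs a fixed constant per factor, which proves the last claim. ∎

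The next lemma takes care of the eigenvalue gaps in all the lower bounds. Call a random $C^1$ density $f^\circ$ *admissible* if, almost surely, it equals 1 on $[0,T/4]$, $\|f^\circ-1\|_\infty\le c_0$, and $\|(f^\circ)'\|_\infty\le1$.

**Lemma 3.** *Let $\psi$ be $\psi_Q$, $\psi_H$, or the map $\psi_S$ defined in (A.6). For each $K$ there are $c_0,\gamma_0>0$ and a smooth function $\bar e$ supported in $[0,T/4]$ such that the following holds for $\gamma\le\gamma_0$. Each admissible $f^\circ$ yields a law in $\mathcal P$ with $\nu=E\psi(f^\circ)+\bar e$. Data from this law can be simulated from data generated by $f^\circ$, by a rule that does not depend on $f^\circ$. Moreover, $\mathcal R_d(\psi)\gtrsim n^{-1/2}$ for $d\in\{d_2,d_W\}$.*

We use Le Cam's bound [17, Chapter 2] in the following form. If two laws in $\mathcal P$, with means $\nu_0,\nu_1$, give data distributions within total variation $1/2$, then
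$$\mathcal R_d(\psi)\ge\tfrac14d(\psi^{-1}(\nu_0),\psi^{-1}(\nu_1)).\tag{A.3}$$
Both $d_2$ and $d_W$ dominate the $L^1$ distance between distribution functions, which equals the $L^1$ distance between quantile functions. In particular, for uniformly bounded $\nu_0,\nu_1$,
$$d(\psi_H^{-1}(\nu_0),\psi_H^{-1}(\nu_1))\ge c\int_0^T|\Lambda_{\nu_0}-\Lambda_{\nu_1}|.\tag{A.4}$$

*Proof of Lemma 3.* Choose nonzero smooth functions $a_1,\dots,a_K$ with integral zero and $1+a_k\in\mathcal F$, supported in disjoint subintervals of $(0,T/4)$. Let $\zeta_k$ be Bernoulli$(\pi_k)$ variables, independent of each other and of $f^\circ$. Put $f=f^\circ+\sum\zeta_ka_k$. For $c_0\le1-1/M$ we have $f\in\mathcal F$.

Adding $a_k$ changes $F$ and $Q$ only on its own subinterval. Hence
$$\psi(f)=\psi(f^\circ)+\sum_k\zeta_ke_k,\qquad e_k=\psi(1+a_k)-\psi(1),$$
and the $e_k$ are nonzero with disjoint supports. Put $\bar e=\sum\pi_ke_k$.

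Choose the $\pi_k$ so that the numbers $\pi_k(1-\pi_k)\|e_k\|_2^2$ are distinct and positive. The covariance of $\sum\zeta_ke_k$ then has its first $K$ gaps at least $2\gamma_0$, for some $\gamma_0>0$. By (T0), the covariance of $\psi(f^\circ)$ has operator norm at most $Cc_0^2\le\gamma_0$ for small $c_0$. It is positive semidefinite, so Weyl's inequality puts the law of $f$ in $\mathcal P$.

To simulate a subject, draw the $\zeta_k$. Then redraw each observation in $[0,T/4]$ from the density proportional to $1+\sum\zeta_ka_k$ on that interval.

For the last claim, take $f^\circ=1$ and replace $\pi_1$ by $\pi_1+s$ with $s=cn^{-1/2}$. For small $c$ the law stays in $\mathcal P$ and the total variation is at most $1/2$. The mean becomes $\nu+se_1$.

For $\psi_H$ and $\psi_S$, the distribution function of $\psi^{-1}(\nu+se_1)$ has $s$-derivative $e^{-\Lambda_\nu(x)}\int_0^xe^\nu e_1$ at $s=0$, for $x\le T/4$. For $\psi_Q$, the derivative of the quantile function is a positive multiple of $\int_0^te^\nu(e_1-\kappa)$ for a constant $\kappa$. Neither vanishes identically, because $e_1$ is not constant. The separation is therefore at least $cs$, and (A.3) applies. ∎

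Three further objects are used below.

First, fix a smooth 1-periodic function $\phi$ that vanishes outside a compact subset of $(0,1/2)$ modulo 1 and satisfies
$$\|\phi\|_\infty,\|\phi'\|_\infty\le1,\qquad\int_0^1\phi=0,\qquad\int_0^1\phi^q>0\quad(q\ge2).$$
On $[0,1]$ one may take a small multiple of $2w(2x)-w(x)$, where $w\ge0$ is a bump in $(1/4,1/2)$. Put $\Phi(x)=\int_0^x\phi$.

Second, let $\beta=\beta_1-\beta_2$, where $\beta_1$ and $\beta_2$ are smooth densities supported in $(T/4,3T/8)$ and $(7T/8,T)$.

Third, for $v\in\{0,1\}$ let $\iota_v^{p}$ be a Binomial$(p,1/2)$ variable conditioned to have parity $v$. For smooth $G$ and independent uniform variables $U_i$ on $[0,1]$, the integral formula for finite differences gives
$$EG(a\iota^p_0)-EG(a\iota^p_1)=2(-a/2)^p\,EG^{(p)}(aU_1+\dots+aU_p).\tag{A.5}$$

### A.3. Proofs of theorems

**Proof of Theorem 1.** *Upper bounds.* We have $J^{-1}\asymp h_{n,m}$. By Lemma 1, (3.1) and the conditional independence of the halves, the bias in Proposition 2 is $O(J^{-1})$ for $*=2$ and $O(J^{-2})$ for $*=-$. The second moment is at most $V=C(1+n^{1/32}J/N)^2$.

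If $n\le m^8$, then $n^{1/32}J/N\le Cm^{-1/4}\sqrt{\log m}$, so $V\le C$. If $n>m^8$, then $V/n\le Cn^{-15/16}\le CJ^{-4}$. Propositions 1 and 2 now give both bounds.

*Lower bounds.* Lemma 3 supplies the term $n^{-1/2}$. Let $p=\min\{\lceil\log2n\rceil,m+1\}$ and $h=1/(8\lceil C_1\sqrt{mp}\rceil)$, with $C_1$ large. Then $h\asymp h_{n,m}$. Consider
$$f_\theta(x)=1+\theta\beta(x)+h\phi(x/h)1_{[3/8,7/8]}(x),$$
with $\theta=h\iota_v^p/2$ under hypothesis $v$. Since $0\le\theta\le hp\le1/C_1$, both random densities are admissible and $\theta\le1/8$.

Let $\ell_\theta=\prod_{l\le m}f_\theta(w_l)$ be the likelihood for one subject. Then
$$\partial_\theta^p\ell_\theta=p!\,\ell_\theta\sum_{S\subset\{1,\dots,m\},\,|S|=p}\ \prod_{l\in S}(\beta/f_\theta)(w_l).$$
The products are orthogonal under $\ell_\theta$, because $\int\beta=0$. Hence $\|\partial^p_\theta\ell_\theta\|_1\le C^pp!\binom mp^{1/2}\le(C\sqrt{mp})^p$.

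By (A.5), the total variation for one subject is at most $(Ch\sqrt{mp})^p\le e^{-p}$. It is zero if $p=m+1$. In either case the total variation for $n$ subjects is at most $1/2$.

It remains to separate the two centers. Let $G(x)=x+h^2\Phi(x/h)$ on $\mathbb R$ and $\chi=\log(G^{-1})'$. The function $\chi$ is $h$-periodic, vanishes on the second half of each period, and equals $-h\phi(t/h)+O(h^2)$.

The distribution function of $f_\theta$ is $\theta+G$ on $[3/8,7/8]$. Thus $\psi_Q(f_\theta)=\chi(\cdot-\theta)$ on $[1/2,7/8]$, and by periodicity $\nu_v=\chi(\cdot-vh/2)$ there. On the first half of each period in $[1/2,7/8]$ we therefore have
$$\nu_1=0,\qquad\nu_0(t)=-h\phi(t/h)+O(h^2).$$
These half-periods have total length $3/16$.

Put $g_v=\psi_Q^{-1}(\nu_v)$. On each such half-period the quantile function of $g_1$ is affine. That of $g_0$ is an affine function minus $h^2\Phi(t/h)/\Lambda_{\nu_0}(1)$, up to $O(h^3)$. Since $\Phi$ is not affine on $[0,1/2]$, we get $d_W(g_0,g_1)\ge ch^2$.

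Also $\psi_Q(g_v)-\nu_v$ is constant, and $\phi$ is not constant on $[0,1/2]$. So $\|\psi_Q(g_0)-\psi_Q(g_1)\|_2\ge ch$. The functions $g_v$, $1/g_v$ and $g_v'$ are uniformly bounded, and (T0) gives $d_2(g_0,g_1)\ge ch$. Apply (A.3). ∎

**Proof of Theorem 2.** *Upper bounds.* Let $\varepsilon\in[n^{-1/2},1]$ be the larger of the two terms in (4.1) or (4.2), as appropriate. Use (3.5) with
$$p=\lceil3/(2r)\rceil,\qquad N=\lfloor m/(6p)\rfloor,\qquad L=\log_2(1/\varepsilon).$$
Then $N^{-p/3}\le C\varepsilon$ and $L^+\le C\log N$. In particular, only $O((\log N)^{2p})$ indices and pairs are retained.

For an index of length $q$, we have $qu(\mathbf j)=\sum_a(\max_bj_b-j_a)$. So $u$ ranges over nonnegative multiples of $1/q$, and at most $(qu+1)^q$ indices share given values of $|\mathbf j|$ and $u$. The sum of $2^{-|\mathbf j|}$ over the indices omitted from $Z$ is therefore at most
$$C\sum_{q\le p}\sum_u(qu+1)^q2^{-L-u}+C(\log N)^p2^{-L^+}\le C2^{-L}.$$
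The sum of $2^{-|\mathbf j|-|\mathbf j'|}$ over omitted pairs is at most $C(\log N)^{2p}2^{-L^+}\le C2^{-L}$. By Lemma 2(a), both $\hat X$ and $\hat\Xi$ have bias $O(\varepsilon)$ in the uniform norm.

We bound second moments by Minkowski's inequality. Since $A_0$ is bounded, it suffices to treat $Z$ and the sum over pairs.

For $*=2$, put $V=1+2^L/N$. By Lemma 2(b), the indices of length one contribute $C\sum_{j\le L}(2^j/N)^{1/2}\le CV^{1/2}$ to the root mean square norm. Every longer retained index, and every retained pair, has second moment at most $C2^{L^+}N^{-2}\le CN^{-3/4}V$. The total second moment is thus $O(V)$. Since $\varepsilon^3\ge1/(nm)$ and $n\varepsilon^2\ge1$, we have $V\le Cn\varepsilon^2$. Proposition 2 gives (4.1).

For $*=-$, put $V=1+\max_{1\le q\le p}2^{L(1-1/q)}N^{-q}$. In Lemma 2(c), the terms $N^{-1/2}$ and the indices of length one contribute $O((\log N)^pN^{-1/4})=O(1)$ to the root mean square norm. For each $q\ge2$, the remaining terms contribute at most
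$$C\sum_u(qu+1)^q\sum_{\sigma\le L+u}\big(2^{\sigma(1-1/q)-u}N^{-q}\big)^{1/2}\le CV^{1/2}\sum_u(qu+1)^q2^{-u/(2q)}\le CV^{1/2}.$$

Now take a retained pair with lengths $q\ge q'$. Put $a=2^{|\mathbf j|(1-1/q)}N^{-q}$, and define $a'$ likewise. Then $a,a'\le N^{1/4}V$ and
$$aa'\le2^{L^+(1-1/q)}N^{-q-1}\le N^{-3/4}V.$$
The pair has second moment at most $C(N^{-1/2}+a)(N^{-1/2}+a')\le CN^{-1/4}V$. The total is again $O(V)$.

For $q\ge2$ we have $(nm^q)^{-1}\le\varepsilon^{3-1/q}$, and hence $V\le Cn\varepsilon^2$. Proposition 2 gives (4.2).

*Lower bound for $d_2$.* The term $n^{-1/2}$ comes from Lemma 3, for both metrics. Divide $I=[T/4,T/2]$ into $D$ cells of length $h=T/(4D)$. For $\xi\in[-1,1]^D$, let
$$f_\xi(x)=1+h\xi_i\phi(x/h)\ \text{ on cell }i,\qquad f_\xi=1\ \text{ off }I .$$
These densities are admissible when $h\le c_0$.

Take $f^\circ=f_\xi$ with nonrandom $\xi\in\{\pm1\}^D$, and $D=\lceil C_1(nm)^{1/3}\rceil$. On $I$ we have $\psi_H^{-1}(\nu)=\kappa f_\xi$, where $\kappa>0$ depends only on $\bar e$. Changing one sign moves the data distribution by squared Hellinger distance at most $Cnmh^3$, which is small for large $C_1$.

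By Assouad's lemma [17, Theorem 2.12], every estimator of $\xi$ has Hamming error $\mathcal H$ with $\max_\xi E\mathcal H\ge cD$. Estimate each sign by the better fit to $\hat g_1(\cdot,0)$ on its cell. Then
$$d_2(\hat g_1(\cdot,0),\psi_H^{-1}(\nu))\ge ch^{3/2}\mathcal H^{1/2}\ge ch^{3/2}\mathcal H/\sqrt D .$$
The risk is therefore at least $ch$, which has order $(nm)^{-1/3}$.

*Lower bound for $d_W$.* The terms of (4.2) with $q\ge3/(2r)$ are at most $m^{-q/3}\le n^{-1/2}$. It thus suffices to treat one fixed $q\ge2$.

Take $D=\lceil C_1(nm^q)^{1/(3q-1)}\rceil$, so that $mh^3\le1$. Under hypothesis $v$, let $f^\circ=f_\xi$ with independent coordinates. Each coordinate is 0 with probability $1/2$ and is otherwise distributed as $\iota_v^q/q$. Let $\mu_s$ be the difference between the two $s$th moments of a coordinate. Then $|\mu_s|\le1$, and (A.5) gives $\mu_s=0$ for $s<q$ and $\mu_q\ne0$.

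The cell probabilities do not depend on $\xi$. Given which observations fall in which cell, different cells are independent. In a cell with $N_0$ observations, the rescaled positions have density
$$\ell_v(y)=E_v\prod_{l\le N_0}\{1+h\xi_1\phi(y_l)\}\ge\tfrac12 .$$
Expanding the product and using orthogonality gives
$$\int(\sqrt{\ell_0}-\sqrt{\ell_1})^2\le\int(\ell_0-\ell_1)^2\le\sum_{s\ge q}\binom{N_0}sh^{2s}.$$
Here $N_0$ is Binomial$(m,h)$, so $E\binom{N_0}s\le(mh)^s/s!$. Squared Hellinger distance is subadditive over products. For the full data it is therefore at most $CnD(mh^3)^q\le Cnm^qh^{3q-1}$. For large $C_1$, the total variation is at most $1/2$.

On cell $i$,
$$\psi_H(f_\xi)(x)=\log\{1+h\xi_i\phi(x/h)\}-\log\{1-x-h^2\xi_i\Phi(x/h)\}.$$
Expanding the logarithms shows that, on $I$,
$$\nu_0-\nu_1=(-1)^{q-1}q^{-1}\mu_qh^q\phi(x/h)^q+O(h^{q+1}),\qquad e^{\nu_v}=(1-x)^{-1}+O(h).$$
Off $I$ we have $\nu_0=\nu_1$. Since $\int_0^1\phi^q>0$, it follows that $|\Lambda_{\nu_0}-\Lambda_{\nu_1}|\ge ch^q$ on $[T/2,T]$ when $C_1$ is large. By (A.3) and (A.4), the risk is at least $ch^q$, which has order $(nm^q)^{-q/(3q-1)}$. ∎

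**Proof of Theorem 3.** *Upper bound.* Use (3.5) with $N=8^{j_0}$ and $L=pj_0$, where $j_0$ is a constant depending on $\eta$. Choose $j_0$ so large that $\sum_{j\ge j_0}2^{-\eta j}\le1/2$ and $C_p\le2^{\eta L}$ for all $p$. The second requirement can be met by the last claim of Lemma 2. Then $\sum_{\mathbf j}2^{-\eta|\mathbf j|}\le1$ and $N^{-p/3}=2^{-L}$.

Every omitted index or pair has total size greater than $L$. By Lemma 2(a), the biases are at most $CC_p^22^{-(1-\eta)L}\le C2^{-(1-3\eta)L}$.

Every retained index or pair has total size at most $L^+\le L+j_0$. By Lemma 2(b), the root mean square $L^2$ norms of $\hat X$ and $\hat\Xi$ are at most $CC_p^22^{(1/2+\eta)L}\le C2^{(1/2+3\eta)L}$.

Take $p=\min\{\lfloor m/(6N)\rfloor,\lfloor(\log_2n)/(3j_0)\rfloor\}$. If $p=0$ the claim is trivial. Otherwise $2^{3L}\le n$, and Proposition 2 applies with $*=2$ and
$$\varepsilon=C2^{-(1-3\eta)L}\le C(n^{-1/3+\eta}+e^{-cm}).$$

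*Lower bound.* Lemma 3 gives the term $n^{-1/2}$. Let $p=m+1$ and $f^\circ=1+\theta\beta$, with $\theta=c_1\iota_v^p/p$ and $c_1$ small enough for admissibility. The likelihood of one subject is a polynomial of degree at most $m$ in $\theta$. By (A.5), the two hypotheses give the same data distribution.

On $[3T/8,7T/8]$ we have $\psi_H(f^\circ)(x)=-\log(1-x-\theta)$. Its $p$th derivative in $\theta$ is at least $(p-1)!$. By (A.5), $\nu_0-\nu_1$ has constant sign on this interval, and its absolute value is at least $2\{c_1/(2p)\}^p(p-1)!\ge e^{-Cm}$. So $\Lambda_{\nu_0}-\Lambda_{\nu_1}$ is monotone there, with slope at least $ce^{-Cm}$ in absolute value. Apply (A.3) and (A.4).

For the final assertion, let $\eta\downarrow0$ in the upper bound. The risk is nonincreasing in $m$, so the matching lower bound follows from Theorem 2 with $m=\lceil n^r\rceil$ and $r\downarrow0$. ∎

**Proof of Theorem 4.** Fix $T<1$, and use the densities $f_\xi$, $\xi\in\{\pm1\}^D$, from the proof of Theorem 2. For each large power of two $D$, put $R=\lceil e^{D/20}\rceil$ and $m_D=\lfloor D/(40h^2)\rfloor\asymp D^3$. We claim that there are two lists $\mathcal A_D^0$ and $\mathcal A_D^1$, each of $R$ such densities, with the following properties.

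1. Members of different lists differ in at least $D/4$ signs.
2. The averages of $\psi_H(f)$ over the two lists are within $Ce^{-D/40}$ in $L^2$.
3. The averages of $f^{\otimes m_D}$ over the two lists are within $Ce^{-D/80}$ in $L^1$.

Draw all signs independently and uniformly. By Hoeffding's inequality, property 1 fails with probability at most $R^2e^{-D/8}$, which tends to zero. The expected squared $L^2$ distance in property 2 is at most $C/R$. In property 3 it is at most $2(1+h^2)^{m_D}/R\le2e^{-D/40}$. Markov's inequality proves the claim.

Fix such lists and put $\mathcal A=\bigcup_D\mathcal A_D^0$. Let $w\ge0$ be a nonzero smooth function supported in $(T/2,3T/4)$. Define
$$\Theta(X)=\inf_{g\in\mathcal A}\|X-\psi_H(g)\|_{L^2(I)},\qquad\psi_S(f)=\psi_H(f)+\Theta(\psi_H(f))\,w.\tag{A.6}$$
Since $w$ vanishes on $I$, the inverse is $\psi_S^{-1}(Y)=\psi_H^{-1}(Y-\Theta(Y)w)$. The functional $\Theta$ is 1-Lipschitz in $L^2$, so $\psi_S$ inherits (T0)–(T2) from $\psi_H$.

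Clearly $\Theta(\psi_H(f))=0$ for $f\in\mathcal A_D^0$. Every $f\in\mathcal A_D^1$ has $L^2$ distance at least $ch$ from $\mathcal A$. For members of $\mathcal A_D^0$ this follows from property 1. For the other scales it holds because $\|f_\xi-1\|_2$ is a fixed multiple of the cell length, and different cell lengths differ by a factor of at least two.

All these densities are recovered exactly by $\psi_H^{-1}$, and their log hazards agree off $I$. Hence (T2) for $\psi_H$ gives $\Theta(\psi_H(f))\ge ch$ on $\mathcal A_D^1$.

If $m$ is bounded, so is $n$, and Lemma 3 suffices. For large $m$, take the smallest available $D$ with $m_D\ge m$, so that $h\asymp m^{-1/3}$. Under hypothesis $v$, let $f^\circ$ be uniform on $\mathcal A_D^v$. By property 3, the total variation between the data distributions is at most $Cne^{-D/80}$. This is at most $1/2$, because $n\le m^{1/r}$.

Put $\nu_v^H=E_v\psi_H(f^\circ)+\bar e$. The two centers are $\psi_H^{-1}(\nu_v^H+t_vw)$, where
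$$t_v=E_v\Theta(\psi_H(f^\circ))-\Theta(\nu_v^H).$$
By property 2, $\|\nu_1^H-\nu_0^H\|_2\le Ce^{-D/40}$, and so $t_1-t_0\ge ch-Ce^{-D/40}$. For large $m$, the cumulative hazards of the two centers therefore differ by at least $ch$ on $[3T/4,T]$. The theorem follows from (A.3), (A.4) and Lemma 3. ∎

## References

[1] Bigot, J., Gouet, R., Klein, T. and López, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electron. J. Stat.* **12**.

[2] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**.

[3] Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes. arXiv:2612.35086.

[4] Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39**.

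[5] Derriennic, M.-M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* **31**.

[6] Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* **34**.

[7] Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* **48**.

[8] Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**.

[9] Kneip, A. and Utikal, K. J. (2001). Inference for density families using functional principal component analysis. *J. Amer. Statist. Assoc.* **96**.

[10] Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

[11] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**.

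[12] Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738**. Springer.

[13] Peng, J., Stijven, F., Wang, L. and Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

[14] Petersen, A. and Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Ann. Statist.* **44** 183–218.

[15] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**.

[16] Steyer, L. and Greven, S. (2023). Principal component analysis in Bayes spaces for sparsely sampled density functions. arXiv:2309.11352.

[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[18] Vasicek, O. (1976). A test for normality based on sample entropy. *J. Roy. Statist. Soc. Ser. B* **38**.

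[19] Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. ICML*.
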